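# A short proof of strong convergence for a split variational inclusion problem and a finite family of fixed point problems, under a sharp condition on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Husain, Khairoowala and Asad stated a strong convergence theorem for a viscosity method that seeks a common solution of a split variational inclusion and finitely many fixed point problems in real Hilbert spaces. As printed, the theorem is false, because its proof uses an unstated restriction on the averaging weights. We prove it under a weaker restriction: the weights stay away from 0 and, with at most one exception in each iteration, away from 1. The proof rests on one inequality. It needs no preliminary boundedness or asymptotic regularity argument and no auxiliary lemma on real sequences. The restriction is sharp: for every originally admissible choice of weights that violates it, the conclusion fails for suitable data on the real line.

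**Keywords:** Split variational inclusion problem, Nonexpansive mapping, Viscosity method, Strong convergence, Counterexample

**2020 MSC:** 47H09, 47H10, 47J25, 49J40

## 1 Introduction

Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces, let $\mathbb A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $B_1,B_2$ be maximal monotone operators on $\mathbb H_1,\mathbb H_2$. The split variational inclusion problem, a special case of a problem of Moudafi [13], asks for a point of
$$\Omega=\{x\in\mathbb H_1: 0\in B_1(x),\ 0\in B_2(\mathbb Ax)\}.$$
Byrne et al. [4] approached it by iterating $J^{B_1}_{\lambda_1}(I+\delta\mathbb A^*(J^{B_2}_{\lambda_1}-I)\mathbb A)$, where $J^B_\lambda=(I+\lambda B)^{-1}$. Kazmi and Rizvi [10] added a nonexpansive mapping and a viscosity term. For nonexpansive mappings $S_1,\dots,S_N$ of $\mathbb H_1$, Zhou and Wang [18] approximated common fixed points through products of the averages
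$$S_i^m=(1-\delta_m^i)I+\delta_m^iS_i,\qquad \delta_m^i\in(0,1).$$

In 2023, Husain, Khairoowala and Asad [9] combined these constructions. Starting from $x_1\in\mathbb H_1$, they set
$$\begin{cases}v_m=J^{B_1}_{\lambda_1}\big(x_m+\delta\mathbb A^*(J^{B_2}_{\lambda_1}-I)\mathbb Ax_m\big),\\ w_m=\gamma_mx_m+(1-\gamma_m)S_N^m\cdots S_1^mv_m,\\ x_{m+1}=\alpha_m\beta g(x_m)+\sigma_mx_m+\big((1-\sigma_m)I-\alpha_m\mu\mathbb D\big)w_m.\end{cases}\tag{1.1}$$
Here $g$ is $\rho$-Lipschitzian, $\mathbb D$ is strongly positive with coefficient $\gamma$, the numbers $\lambda_1,\beta,\mu,\delta$ are positive, and $\delta\|\mathbb A\|^2<1$. They assume that $\mathcal J=\Omega\cap\bigcap_iFix(S_i)$ is nonempty and that

- (i) $\mu\gamma>\beta\rho$, $0<\alpha_m\le\min\{1,(\mu\|\mathbb D\|)^{-1}\}$, $0\le\sigma_m\le b<1$ and $\liminf\sigma_m>0$;
- (ii) $\alpha_m\to0$ and $\sum\alpha_m=\infty$;
- (iii) $\delta^i_{m+1}-\delta^i_m\to0$ for each $i$;
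- (iv) $0<c\le\gamma_m\le d<1$ and $\gamma_{m+1}-\gamma_m\to0$.

Their Theorem 3.1 asserts that $\{x_m\}$ converges strongly to the unique $\tilde x\in\mathcal J$ with
$$\langle(\mu\mathbb D-\beta g)\tilde x,\tilde x-x\rangle\le0,\qquad\forall\,x\in\mathcal J.\tag{1.2}$$

This statement needs a correction. In Example 4.1 all its hypotheses hold, and yet $\{x_m\}$ is a constant sequence outside $\mathcal J$. The gap is in Step 4 of the proof in [9], which takes the subsequential limits of the weights $\delta_m^i$ to lie in $(0,1)$. We use a weaker assumption:

- (v) there is $\varepsilon>0$ such that, for every $m$, all of $\delta_m^1,\dots,\delta_m^N$ are at least $\varepsilon$ and at most one exceeds $1-\varepsilon$.

Theorem 3.1 and Proposition 4.2 below show that, *for weights satisfying (iii), the assertion of [9] holds for all admissible choices of the other data if and only if (v) holds.* Thus we prove the theorem for every choice of weights for which it is true.

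The proof in [9] is written for $N=2$. It establishes boundedness, obtains $x_{m+1}-x_m\to0$ from Suzuki's lemma [15], estimates the residuals one by one, and ends with Xu's lemma [17].

The shortest earlier approach known to us for results of this type, and the closest to ours, is that of Maingé [11, 12]. One first proves boundedness from a contraction estimate and derives a descent inequality. One then passes to the limit in each of two cases, according to whether the distance to the solution eventually decreases. Saejung and Yotkaew [14] and He and Yang [8] placed this case analysis in lemmas on real sequences. Related general results are given by Aoyama and Kohsaka [1] and by Cegielski et al. [6]. The recent treatment of Halpern's method in $\mathbb R^n$ by Barros et al. [2] also uses auxiliary sequence lemmas.

We retain Maingé's idea of examining a descent inequality at the indices where descent fails, and make two changes.

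1. We apply strong monotonicity at the new point $x_{m+1}$ and bound all errors by one number, the diameter of the points computed in that iteration. The resulting inequality involves no bound on the iterates.
2. We examine the indices at which the squared distance fails to decrease by a relative amount of order $\alpha_m$. At these indices the inequality itself gives boundedness, small residuals and convergence. At all other indices the distance already decreases fast enough.

As a result, the preliminary boundedness proof and the sequence lemmas are not needed, and weak limits are taken only once.

## 2 Preliminaries

A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *firmly nonexpansive* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$. A bounded linear operator $\mathbb D$ is *strongly positive* with coefficient $\gamma>0$ if $\langle\mathbb Dx,x\rangle\ge\gamma\|x\|^2$ for all $x$. Self-adjointness is not assumed.

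For maximal monotone $B$ and $\lambda>0$, both $J^B_\lambda$ and $I-J^B_\lambda$ are everywhere defined and firmly nonexpansive, and $Fix(J_\lambda^B)=B^{-1}(0)$; see [3]. Apart from this, we use only metric projections, Banach's contraction principle, weak sequential compactness of closed balls, and the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The next two lemmas are known (see [7] for the first and [4, 6] for the second). We include their proofs.

**Lemma 2.1.** *Let $T:\mathbb H_1\to\mathbb H_1$ be nonexpansive. Then $Fix(T)$ is closed and convex. If $u_k\rightharpoonup q$ and $u_k-Tu_k\to0$, then $Tq=q$.*

**Proof.** The set $Fix(T)$ is the intersection over all $z$ of the sets $\{p:\|Tz-p\|\le\|z-p\|\}$; for the nontrivial inclusion take $z=p$. Each of these is defined by a continuous affine inequality in $p$. Next, $\{u_k\}$ is bounded and $\|u_k-Tq\|\le\|u_k-q\|+o(1)$, so
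$$\|q-Tq\|^2=\|u_k-Tq\|^2-\|u_k-q\|^2-2\langle u_k-q,q-Tq\rangle\le o(1).\qquad\square$$

**Lemma 2.2.** *Let $\mathbb A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $Q:\mathbb H_2\to\mathbb H_2$ be firmly nonexpansive with $Q\mathbb Ap=0$ for some $p$. If $\delta>0$ and $\delta\|\mathbb A\|^2\le1$, then $T=I-2\delta\mathbb A^*Q\mathbb A$ is nonexpansive and $Fix(T)=\{x:Q\mathbb Ax=0\}$.*

**Proof.** For $u=Q\mathbb Ax-Q\mathbb Ay$ we have $\langle\mathbb A^*u,x-y\rangle\ge\|u\|^2$. Hence
$$\|Tx-Ty\|^2\le\|x-y\|^2-4\delta(1-\delta\|\mathbb A\|^2)\|u\|^2\le\|x-y\|^2.$$
If $Tx=x$, take $y=p$. Then $\mathbb A^*u=0$, so $Q\mathbb Ax=u=0$. The converse is immediate. $\square$

## 3 Main Result

**Theorem 3.1.** *Let $\mathbb H_1,\mathbb H_2$ be real Hilbert spaces, $\mathbb A:\mathbb H_1\to\mathbb H_2$ a bounded linear operator, and $B_1,B_2$ maximal monotone operators on $\mathbb H_1,\mathbb H_2$. Let $S_1,\dots,S_N$ be nonexpansive mappings of $\mathbb H_1$ with $\mathcal J\ne\emptyset$. Let $g:\mathbb H_1\to\mathbb H_1$ be $\rho$-Lipschitzian, and let $\mathbb D$ be a strongly positive bounded linear operator on $\mathbb H_1$ with coefficient $\gamma$. Take $\lambda_1,\beta,\mu,\delta>0$ with $\mu\gamma>\beta\rho$ and $\delta\|\mathbb A\|^2\le1$, and take $\sigma_m,\gamma_m\in[0,1]$ and $\delta_m^i\in(0,1)$. Suppose that, for some $\varepsilon\in(0,\frac12]$,*

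- *(C1) $\alpha_m>0$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$;*
- *(C2) $\theta_m:=(1-\sigma_m)(1-\gamma_m)\in[\varepsilon,1-\varepsilon]$ for every $m$;*
- *(C3) for every $m$, all $\delta_m^i$ are at least $\varepsilon$ and at most one exceeds $1-\varepsilon$.*

*Then (1.2) has a unique solution $\tilde x\in\mathcal J$, and for every $x_1\in\mathbb H_1$ the sequence (1.1) converges strongly to $\tilde x$.*

Conditions (i) and (iv) give $(1-b)(1-d)\le\theta_m\le1-c$. Hence the hypotheses of [9], together with (v), imply those of Theorem 3.1 for all small $\varepsilon$.

**Proof.** We proceed in three steps.

**Step 1. We rewrite the iteration.** Put $n=N+2$ and
$$T_1=I-2\delta\mathbb A^*(I-J^{B_2}_{\lambda_1})\mathbb A,\qquad T_2=2J^{B_1}_{\lambda_1}-I,\qquad T_{i+2}=S_i.$$
Lemma 2.2 applies to $T_1$, and also to $T_2$ with $I$ and $1$ in place of $\mathbb A$ and $\delta$. So every $T_i$ is nonexpansive and $\mathcal J=\bigcap_{i=1}^nFix(T_i)$. This set is closed and convex by Lemma 2.1.

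Let $F=\mu\mathbb D-\beta g$, $\kappa=\mu\gamma-\beta\rho>0$ and $K=\mu\|\mathbb D\|+\beta\rho$. Then $F$ is $K$-Lipschitzian, and the Cauchy–Schwarz inequality gives
$$\langle Fx-Fy,x-y\rangle\ge\kappa\|x-y\|^2.\tag{3.1}$$
The solutions of (1.2) are the fixed points of $P_{\mathcal J}(I-\kappa K^{-2}F)$. Expanding the square shows that this mapping is a contraction with constant $(1-\kappa^2/K^2)^{1/2}$. Thus $\tilde x$ exists and is unique.

Set $t_m^1=t_m^2=\frac12$ and $t_m^{i+2}=\delta_m^i$, and define
$$z_m^0=x_m,\qquad z_m^i=(1-t_m^i)z_m^{i-1}+t_m^iT_iz_m^{i-1}\quad(1\le i\le n).$$
Then $v_m=z_m^2$, $w_m=\gamma_mz_m^0+(1-\gamma_m)z_m^n$, and $x_{m+1}=y_m-\alpha_mh_m$, where
$$y_m=(1-\theta_m)z_m^0+\theta_mz_m^n,\qquad h_m=\mu\mathbb Dw_m-\beta g(x_m).$$
We follow two numbers:
$$a_m=\|x_m-\tilde x\|,\qquad r_m=\operatorname{diam}\{z_m^0,\dots,z_m^n,x_{m+1}\}.$$
Both $x_m$ and $w_m$ lie within $r_m$ of $x_{m+1}$, and $t_m^i\ge\varepsilon$. Therefore
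$$\|h_m-Fx_{m+1}\|\le Kr_m,\qquad\|T_iz_m^{i-1}-z_m^{i-1}\|\le r_m/\varepsilon.\tag{3.2}$$

**Step 2. We derive the basic inequality.** Since $\|T_iz-\tilde x\|\le\|z-\tilde x\|$ and $t_m^i\le1$, identity (2.1) gives the first two lines below. The third is the expansion of a square.
$$\begin{aligned}\|z_m^i-\tilde x\|^2&\le\|z_m^{i-1}-\tilde x\|^2-(1-t_m^i)\|z_m^i-z_m^{i-1}\|^2,\\ \|y_m-\tilde x\|^2&=(1-\theta_m)a_m^2+\theta_m\|z_m^n-\tilde x\|^2-\theta_m(1-\theta_m)\|z_m^n-z_m^0\|^2,\\ \|y_m-\tilde x\|^2&=a_{m+1}^2+\|y_m-x_{m+1}\|^2+2\alpha_m\langle h_m,x_{m+1}-\tilde x\rangle.\end{aligned}$$
Summing the first line over $i$ and using the other two, we obtain
$$a_m^2-a_{m+1}^2\ge R_m+2\alpha_m\langle h_m,x_{m+1}-\tilde x\rangle,\tag{3.3}$$
where
$$R_m=\sum_{i=1}^n\theta_m(1-t_m^i)\|z_m^i-z_m^{i-1}\|^2+\theta_m(1-\theta_m)\|z_m^n-z_m^0\|^2+\|y_m-x_{m+1}\|^2.$$

Discard from the sum one term with the largest $t_m^i$. By (C2) and (C3), the remaining $n+1$ squares in $R_m$ have coefficients at least $\varepsilon^2$. The closed polygon $z_m^0,\dots,z_m^n,z_m^0$ with one side removed still joins all its vertices, and $y_m$ lies in their convex hull. So the remaining $n+1$ lengths add up to at least $r_m$. By the Cauchy–Schwarz inequality,
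$$R_m\ge\frac{\varepsilon^2}{n+1}\,r_m^2.$$

For the last term of (3.3), we use (3.1) and (3.2):
$$\begin{aligned}2\langle h_m,x_{m+1}-\tilde x\rangle&\ge2\langle F\tilde x,x_{m+1}-\tilde x\rangle+2\kappa a_{m+1}^2-2Kr_ma_{m+1}\\&\ge2\langle F\tilde x,x_{m+1}-\tilde x\rangle+\kappa a_{m+1}^2-\frac{K^2}{\kappa}r_m^2.\end{aligned}$$
Substituting both estimates in (3.3) gives
$$\boxed{\ \frac{a_m^2-a_{m+1}^2}{\alpha_m}\ge M_mr_m^2+\kappa a_{m+1}^2-2\langle F\tilde x,\tilde x-x_{m+1}\rangle\ }\tag{3.4}$$
with $M_m=\dfrac{\varepsilon^2}{(n+1)\alpha_m}-\dfrac{K^2}{\kappa}\to\infty$.

**Step 3. We show that $a_m\to0$.** Call the index $m$ *slow* if
$$a_m^2-a_{m+1}^2\le\tfrac\kappa2\alpha_ma_{m+1}^2.$$
At every other index, $a_{m+1}<a_m$.

If no index $m\ge m_0$ is slow, then $\{a_m\}_{m\ge m_0}$ decreases to a limit $a$, and $\frac\kappa2a^2\sum_{m\ge m_0}\alpha_m\le a_{m_0}^2$. By (C1), $a=0$.

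Suppose then that infinitely many indices are slow. If $m$ is the last slow index not exceeding $k$, then $a_{k+1}\le a_{m+1}$. So it suffices to prove that $a_{m+1}\to0$ along the slow indices, and from now on $m$ runs through these only. By (3.4),
$$M_mr_m^2+\tfrac\kappa2a_{m+1}^2\le2\langle F\tilde x,\tilde x-x_{m+1}\rangle\le2\|F\tilde x\|\,a_{m+1}.\tag{3.5}$$
As soon as $M_m>0$, this gives $a_{m+1}\le4\|F\tilde x\|/\kappa$. Since $M_m\to\infty$, it then gives $r_m\to0$.

Suppose that $x_{m+1}\rightharpoonup q$ along a subsequence. Since $r_m\to0$, also $z_m^{i-1}\rightharpoonup q$ for each $i$. By (3.2) and Lemma 2.1, $T_iq=q$ for each $i$. Hence $q\in\mathcal J$, and $\langle F\tilde x,\tilde x-q\rangle\le0$ by (1.2). The points $x_{m+1}$ are bounded, so it follows that
$$\limsup\,\langle F\tilde x,\tilde x-x_{m+1}\rangle\le0.$$
The first inequality in (3.5) now yields $a_{m+1}\to0$. $\square$

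**Remark 3.2.** The proof never compares the parameters of two iterations. For this reason, as in other arguments of Maingé's type, the difference conditions in (iii) and (iv) are unnecessary. One exceptional factor is also allowed in known results on products of operators; see Cegielski [5]. Here the exceptional index may change with $m$.

## 4 Numerical example

We show on the real line that (v) can be neither omitted nor weakened as a condition on the weights. A related counterexample, for a modified Halpern iteration with a degenerating weight, is due to Wang [16].

Take $\mathbb H_1=\mathbb H_2=\mathbb R$ and
$$B_1=B_2=0,\quad\mathbb A=\mathbb D=I,\quad g\equiv1,\quad\lambda_1=\beta=\mu=\gamma=1,\quad\rho=\delta=\sigma_m=\gamma_m=\tfrac12.$$
For a nonempty set $G\subset\{1,\dots,N\}$, let $S_i=-I$ if $i\in G$ and $S_i=I$ otherwise. Then $\mathcal J=\{0\}$ and $\tilde x=0$. Conditions (i) and (iv) hold whenever $0<\alpha_m\le1$. With
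$$e_m=\frac12\Big(1-\prod_{i\in G}(1-2\delta_m^i)\Big)\in(0,1),$$
we have $v_m=x_m$ and $w_m=(1-e_m)x_m$. So (1.1) becomes
$$x_{m+1}-x_m=\alpha_m\big(1-(1-e_m)x_m\big)-\tfrac12e_mx_m.\tag{4.1}$$

**Example 4.1.** Let $N=1$, $G=\{1\}$, $\alpha_m=\frac1{2(m+2)}$, $\delta_m^1=\frac1{m+1}$ and $x_1=\frac12$. Conditions (i)–(iv) hold, and $e_m=\frac1{m+1}$. At $x_m=\frac12$ the right side of (4.1) equals
$$\frac1{2(m+2)}\cdot\frac{m+2}{2(m+1)}-\frac1{4(m+1)}=0.$$
Thus $x_m=\frac12$ for all $m$, although $\mathcal J=\{0\}$. This disproves [9, Theorem 3.1] as printed. If the weights are changed to $\delta_m^1=\frac12$, then Theorem 3.1 above gives $x_m\to0$.

**Proposition 4.2.** *Let the weights $\delta_m^i\in(0,1)$, $1\le i\le N$, satisfy (iii) but not (v). Then $G$ and $\{\alpha_m\}$ can be chosen in the setting above so that (i)–(iv) hold and, whatever $x_1$ is, $\{x_m\}$ does not converge to $\tilde x=0$.*

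**Proof.** Condition (v) fails for arbitrarily small $\varepsilon$, and each weight lies in $(0,1)$. Hence, along some sequence of indices $m\to\infty$, either $\delta_m^i\to0$ for a fixed $i$, or $\delta_m^i\to1$ and $\delta_m^j\to1$ for fixed $i\ne j$. Take $G=\{i\}$ in the first case and $G=\{i,j\}$ in the second.

In both cases $\liminf e_m=0$, and (iii) gives $e_{m+1}-e_m\to0$. We can therefore choose successive disjoint blocks $E_1,E_2,\dots$ such that $E_k$ consists of $k$ consecutive integers and $e_m\le1/k$ on $E_k$. Put $\alpha_m=1/k$ on $E_k$ and $\alpha_m=1/m$ outside the blocks. Then $0<\alpha_m\le1$ and (ii) holds.

Suppose that $x_m\to0$. For large $k$ we have $|x_m|\le\frac13$ on $E_k$, so (4.1) gives
$$x_{m+1}-x_m\ge\frac2{3k}-\frac1{6k}=\frac1{2k},\qquad m\in E_k.$$
The sequence therefore increases by at least $\frac12$ across every sufficiently late block, which contradicts its convergence. $\square$
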